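\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mechanism}[theorem]{Mechanism}
\newcommand{\tp}{\operatorname{top}}

\begin{document}

\title{\bf Tight Bounds for Facility Location Games\\ with Candidate Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strategy-proof mechanisms that serve $n$ agents by building facilities at a finite set of candidate locations. For one facility and the maximum-cost objective, Tang, Wang, Zhang and Zhao gave a deterministic 3-approximation in every metric space and a randomized lower bound of 2. We raise the randomized lower bound to the optimal value 3 in every geodesic space that is not a tree, such as the plane or any network with a cycle. Three candidates and any $n\ge2$ agents suffice. On trees with $m$ candidates we give a randomized $(3-2/m)$-approximation mechanism, which is best possible on a star when $n\ge m$. For randomized group strategy-proof mechanisms, the lower bound 3 holds even on a line. For two facilities on a line and the social-cost objective, we raise the deterministic lower bound from $n-2$ to $2n-3$ for every $n\ge3$, which matches the known upper bound exactly.\\

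\noindent{\bf Keywords:}~Facility location; Social choice; Mechanism design
\end{abstract}

\section{Introduction}

An authority wants to build public facilities close to the people who will use them, but only certain sites are available. It does not know where the users are, so it asks them, and a user may lie in order to attract a facility. A mechanism is strategy-proof (SP) if no single agent can gain by lying, and group strategy-proof (GSP) if no coalition can make all of its members gain. We ask how well such mechanisms can approximate the best choice of sites.

Tang, Wang, Zhang and Zhao \cite{tang} analyzed two natural mechanisms for this game. For one facility in any metric space, choosing the candidate closest to a fixed agent is GSP and gives a 3-approximation of the maximum cost. For two facilities on a line, choosing the candidates closest to the two extreme agents is GSP and gives a $(2n-3)$-approximation of the social cost.

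Each result came with a gap. The ratio 3 is optimal for deterministic mechanisms, but their lower bound for randomized mechanisms is only 2, and they asked whether it can be matched. The ratio $2n-3$ is about twice the lower bound $n-2$ inherited from the unconstrained problem \cite{ft}.

\medskip\noindent\textbf{Our results.}

For the single-facility problem under the maximum-cost objective, we determine the geodesic spaces in which randomization can beat 3 for every finite candidate set. They are exactly the trees. In any other geodesic space, for every $\rho<3$ there are three candidates for which no randomized SP mechanism is a $\rho$-approximation (Theorem~\ref{thm:main}). This holds for every $n\ge2$, and it covers the circle, all networks with a cycle, and all normed spaces of dimension at least two. Strategy-proofness is required only in expectation.

On a tree with $m$ candidates, we give a randomized SP mechanism with ratio $3-2/m$ (Theorem~\ref{thm:tree}). A star shows that this is optimal over trees when $n\ge m\ge2$ (Theorem~\ref{thm:star}). The improvement cannot survive coalitions: for randomized GSP mechanisms the lower bound is 3 in every geodesic space with more than one point, again with three candidates (Theorem~\ref{thm:gsp}).

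For the two-facility problem on a line under the social-cost objective, we prove that the best deterministic ratio is exactly $2n-3$ for all $n\ge3$ (Theorem~\ref{thm:two}). The lower bound uses finitely many equally spaced candidates, and assumes neither anonymity nor group strategy-proofness.

Table~\ref{tab} lists the bounds, with the new ones in bold.

\begin{table}[htbp]
\centering\small
\caption{Worst-case approximation ratios over finite candidate sets.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|c|c|c|}
\hline
Problem & Mechanisms & Space & Earlier LB & LB & UB\\ \hline
One facility, & randomized SP & geodesic, not a tree & 2 \cite{tang} & $\mathbf 3$ & 3 \cite{tang}\\
maximum cost & randomized SP & trees, $m$ candidates & 2 \cite{tang} & $\mathbf{3-2/m}^{\,\star}$ & $\mathbf{3-2/m}$\\
 & randomized GSP & geodesic & 2 \cite{tang} & $\mathbf 3$ & 3 \cite{tang}\\ \hline
Two facilities, & deterministic SP & line & $n-2$ \cite{ft} & $\mathbf{2n-3}$ & $2n-3$ \cite{tang}\\
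social cost &&&&&\\ \hline
\end{tabular}

\smallskip
$^\star$On a star, for $n\ge m\ge 2$.
\end{table}

\smallskip\noindent\textbf{Related work.}

Walsh \cite{walsh} independently obtained the deterministic bound 3 on a line. The closest recent result is due to Kanellopoulos and Voudouris \cite{kv}. They prove a lower bound of 3 for the maximum cost on a line for \emph{universally} SP mechanisms, that is, fixed lotteries over deterministic SP mechanisms. For the larger class of mechanisms that are SP in expectation, they quote the bound 2 of \cite{tang}. Our tree mechanism is universally SP, so their bound necessarily needs an unbounded number of candidates. Feldman, Fiat and Golomb \cite{ffg} study one facility under the social-cost objective. Like them, we exploit agents who are almost indifferent between candidates, and our star is an analogue of their simplex example.

\paragraph{Approximate mechanism design in the classic setting.}
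When a facility can be built anywhere, randomization lowers the maximum-cost ratio from 2 to $3/2$ on a line \cite{pt} and on a circle \cite{alon}. It is asymptotically useless on trees as $n$ grows \cite{alon}, and in Euclidean spaces as both $n$ and the dimension grow \cite{bt,nps}. Theorem~\ref{thm:main} needs neither many agents nor high dimension. For two facilities on a line, Lu \emph{et al.} \cite{lu} prove a linear deterministic lower bound, and Fotakis and Tzamos \cite{ft} obtain $n-2$ for $n\ge5$ from a characterization. Section~\ref{sec:two} borrows several ideas from these two papers: the set of locations that a coalition can obtain, profiles with one remote agent, and moving agents between coalitions. It does not use the characterization.

\paragraph{Characterizations.}
Schummer and Vohra \cite{sv} found a contrast between trees and networks with cycles for deterministic unconstrained mechanisms. Hylland \cite{hylland} showed that, with at least three alternatives and unrestricted cardinal utilities, unanimous SP mechanisms are random dictatorships; see also \cite{dps}. His theorem is the idea behind Theorem~\ref{thm:main}. Three non-collinear candidates in the Euclidean plane induce all cardinal preferences, so that case is close to his setting. We prove directly the weaker statement that is needed in a general geodesic space. Our geometric step, Lemma~\ref{lem:geo}, is a close relative of the characterizations of trees by intersections of balls due to Chatterji and Niblo \cite{cn} and Wenger \cite{wenger}. We give an elementary proof of it.

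\paragraph{Other settings.}
Candidate locations have also been studied with heterogeneous facilities \cite{kvz,kv} and with predictions \cite{fang}.

\section{Model}

The agents $N=\{1,\dots,n\}$, $n\ge2$, have private locations $\mathbf x=(x_1,\dots,x_n)$ in a metric space $(S,d)$. A finite set $M\subseteq S$ of $m$ candidates is public. A deterministic mechanism $f$ for $k$ facilities maps each reported profile to some $\mathbf y\in M^k$, and a randomized mechanism maps it to a lottery over $M^k$. The mechanism may depend on $S$, $M$ and $n$ in any way. The cost of agent $i$ is $d(x_i,\mathbf y)=\min_j d(x_i,y_j)$, or the expectation of this distance under a lottery.

A mechanism is \emph{SP} if no agent can lower his cost by changing his report, whatever the others report. It is \emph{GSP} if no coalition can strictly lower the costs of all its members by changing their reports.

\smallskip\noindent\textbf{Objectives.} The social cost is $SC(\mathbf x,\mathbf y)=\sum_i d(x_i,\mathbf y)$, and the maximum cost is $MC(\mathbf x,\mathbf y)=\max_i d(x_i,\mathbf y)$. We write $OPT$ for the minimum over $M^k$ of the objective under discussion. A mechanism is a $\rho$-approximation if its expected objective value is at most $\rho\cdot OPT$ on every profile.

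\smallskip\noindent\textbf{Spaces.} A \emph{geodesic} is an isometric image of a compact interval. The space is \emph{geodesic} if any two points are the ends of a geodesic. It is a \emph{tree} (also called a real tree) if this geodesic $[x,y]$ is always unique and $[x,y]$, $[y,z]$, $[z,x]$ always have a common point. A finite connected network, including the interior points of its edges, is geodesic, and it is a tree exactly when it has no cycle. Normed spaces of dimension at least two are geodesic and are not trees.

\smallskip
We call a set of agents with a common location a \emph{block}. The following observation is from \cite{lu}.

\begin{lemma}\label{lem:block}
Under an SP mechanism, a block cannot lower its cost by a joint misreport.
\end{lemma}
\begin{proof}
Let $x$ be the location of the block. Replace the false reports by $x$ one at a time. By strategy-proofness, no replacement increases the cost of an agent located at $x$.
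\end{proof}

\section{Single-facility location games}

In this section $k=1$ and the objective is the maximum cost. We first treat trees, and then general geodesic spaces.

\subsection{Line and tree spaces}

Let $S$ be a tree. We use the following standard property. For a point $y$ and a geodesic $\gamma$, all geodesics from $y$ to points of $\gamma$ pass through the point of $\gamma$ closest to $y$. Hence, when $\gamma$ is parametrized by arc length,
\begin{equation}\label{eq:V}
d(y,\gamma(\tau))=h+|\tau-\tau_0|\quad\text{for some constants }h,\tau_0.
\end{equation}
Fix a priority order on $M$, and let $\tp(z)$ be the candidate closest to $z$, with ties broken by this order. Our mechanism rounds a target rule (see \cite{moulin,klaus}) whose target is a random candidate.

\begin{mechanism}\label{mech}
Draw $q\in M$ uniformly at random. Let $z$ be the point with $\bigcap_{i\in N}[q,x_i]=[q,z]$, and select $\tp(z)$.
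\end{mechanism}

\begin{theorem}\label{thm:tree}
For the single-facility problem on a tree with $m$ candidates, Mechanism~\ref{mech} is universally SP and a $(3-2/m)$-approximation under the maximum-cost objective.
\end{theorem}
\begin{proof}
Fix $q$, and suppose that a misreport of agent $i$ changes $z$ to $z'$. Write $\bigcap_{j\ne i}[q,x_j]=[q,w]$. Then $z'\in[q,w]$, and $z$ is the point of $[q,w]$ closest to $x_i$. So $z\in[x_i,z']$.

Suppose that $y=\tp(z)$ and $y'=\tp(z')$ differ, and let $\varphi(u)=d(u,y)-d(u,y')$. We have $\varphi(z)\le0\le\varphi(z')$. These values are not both zero, because the priority order is fixed. By \eqref{eq:V}, $\varphi$ is monotone along $[x_i,z']$. Therefore $\varphi(x_i)\le\varphi(z)\le0$, and agent $i$ does not gain.

For the ratio, let $y^*$ be an optimal candidate. If $q=y^*$, then $z\in[x_i,y^*]$ for every $i$, so
\[
d(x_i,\tp(z))\le d(x_i,z)+d(z,y^*)=d(x_i,y^*)\le OPT.
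\]
For any $q$, the segments $[q,x_1]\cap[q,x_j]$ are nested, so one of them equals $[q,z]$. For that $j$ we have $z\in[x_1,x_j]$, and \eqref{eq:V} gives $d(z,y^*)\le OPT$. Thus
\[
d(x_i,\tp(z))\le d(x_i,y^*)+d(y^*,z)+d(z,\tp(z))\le 3\,OPT.
\]
The expected maximum cost is at most $\left(\frac1m+3\cdot\frac{m-1}m\right)OPT$.
\end{proof}

\begin{theorem}\label{thm:star}
For $n\ge m\ge2$, there is a star with $m$ candidates on which no randomized SP single-facility mechanism has a ratio better than $3-2/m$ under the maximum-cost objective.
\end{theorem}
\begin{proof}
Take $m$ legs of length 2, with candidate $c_j$ at the midpoint of leg $j$. Split the agents into $m$ nonempty blocks, and put block $j$ on leg $j$ at a small distance $\epsilon>0$ from the center. Some $c_j$ is selected with probability at most $1/m$.

Block $j$ has cost $1-\epsilon$ for $c_j$ and $1+\epsilon$ for every other candidate. By Lemma~\ref{lem:block}, the probability of $c_j$ remains at most $1/m$ when this block moves to the end of its leg. In the new profile, $c_j$ has maximum cost $1+\epsilon$ and every other candidate has maximum cost 3. Letting $\epsilon\to0$ proves the bound.
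\end{proof}

\subsection{General metric spaces}

Let $S$ be geodesic, let $M=\{a,b,c\}$, and let $f$ be a randomized SP mechanism with a finite ratio. We only use profiles with agent 1 at a point $x$ and all other agents at a point $y$. By Lemma~\ref{lem:block} we may treat the latter as a single agent 2, and we write $f(x,y)$ for the outcome.

Let $V_a$ be the set of points whose unique closest candidate is $a$, and define $V_b,V_c$ likewise. Since the ratio is finite, $f(a,a)=a$. Applying strategy-proofness to each agent in turn gives
\begin{equation}\label{eq:un}
f(x,y)=a\quad\text{for all }x,y\in V_a,
\end{equation}
and similarly for $b$ and $c$.

Call $t$ an \emph{$ab$-tie} if $d(t,a)=d(t,b)<d(t,c)$. Suppose that such a point exists, and fix one. Walk from $t$ to $a$ along a geodesic, and let $t^{ab}$ be the last point equidistant from $a$ and $b$. The difference $d(\cdot,c)-d(\cdot,a)$ does not decrease on this walk. So $t^{ab}$ is an $ab$-tie, and $d(t^{ab},a)\le d(t,a)$. Just after $t^{ab}$ we have $d(x,a)<d(x,b)<d(x,c)$, and the quotient
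\[
\frac{d(x,b)-d(x,a)}{d(x,c)-d(x,b)}
\]
is positive, continuous, and tends to 0 as $x\to t^{ab}$. For each $s$ in a small interval $(0,s_0]$, let $x^{ab}_s$ be the first point after $t^{ab}$ at which it equals $s$. Then $x_s^{ab}\in V_a$, and $x_s^{ab}\to t^{ab}$ as $s\to0$. Up to a positive affine transformation, the cost of a lottery $P$ for an agent at $x^{ab}_s$ is
\begin{equation}\label{eq:pref}
P(c)-sP(a).
\end{equation}
Walking towards $b$ instead defines $t^{ba}$ and $x_s^{ba}\in V_b$. We use the same notation for the other pairs of candidates, and the next two lemmas hold for every labeling of $M$.

\begin{lemma}\label{lem:rigid}
If an $ab$-tie exists, there is $\lambda_{ab}\in[0,1]$ with the following property. For all $s\in(0,s_0]$, $x\in V_a$ and $y\in V_b$, both $f(x^{ab}_s,y)$ and $f(x,x^{ba}_s)$ select $a$ with probability $\lambda_{ab}$ and $b$ with probability $1-\lambda_{ab}$.
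\end{lemma}
\begin{proof}
For $y\in V_b$, let $p_y(s)$ and $q_y(s)$ be the probabilities of $a$ and $c$ in $f(x_s^{ab},y)$. By \eqref{eq:pref} and strategy-proofness,
\[
u(s):=sp_y(s)-q_y(s)=\max_{\sigma\in(0,s_0]}\bigl(sp_y(\sigma)-q_y(\sigma)\bigr).
\]
So $u$ is convex, with subgradient $p_y(s)$ at $s$. Agent 1 can obtain $b$ by \eqref{eq:un}, so $0\le u(s)\le s$. Integrating the subgradient, as in Myerson's payment formula \cite{myerson}, yields
\begin{equation}\label{eq:env}
q_y(s)=sp_y(s)-\int_0^sp_y(\sigma)\,d\sigma .
\end{equation}

Up to a positive affine transformation, the cost of a lottery $P$ for agent 2 at $y$ is $P(c)+v_yP(a)$, where
\[
v_y=\frac{d(y,a)-d(y,b)}{d(y,c)-d(y,b)}>0.
\]
Take $y,y'\in V_b$ and put $\Delta=p_y-p_{y'}$. The two incentive constraints between $y$ and $y'$ say that
$v_y\Delta(s)\le q_{y'}(s)-q_y(s)\le v_{y'}\Delta(s)$. By \eqref{eq:env}, this is
\[
(s+v_y)\Delta(s)\le\int_0^s\Delta(\sigma)\,d\sigma\le(s+v_{y'})\Delta(s).
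\]
Let $v=\min\{v_y,v_{y'}\}$. Using the left inequality when $\Delta(s)\ge0$ and the right one otherwise, we get
\[
|\Delta(s)|\le\frac{s}{s+v}\sup|\Delta|\le\frac{s_0}{s_0+v}\sup|\Delta|.
\]
Hence $\Delta=0$. So $p_y=p$ does not depend on $y$, and by \eqref{eq:env} neither does $q_y=q$.

Agent 2 can obtain $a$ by \eqref{eq:un}, so $q(s)\le v_y$ for every $y\in V_b$. Taking $y=x^{ba}_\sigma$ with $\sigma\to0$ makes $v_y$ tend to 0. Thus $q=0$, and the incentive constraints of agent 1 then force $p$ to be constant.

We have shown that $f(x_s^{ab},y)$ is one fixed lottery on $\{a,b\}$. Exchanging the agents and exchanging $a$ with $b$ shows the same for $f(x,x_s^{ba})$. The two lotteries coincide, since both equal $f(x_s^{ab},x_s^{ba})$.
\end{proof}

\begin{lemma}\label{lem:limit}
Suppose that an $ab$-tie and a $bc$-tie exist. As $s\to0$, the probabilities of $a$, $b$, $c$ in $f(x_s^{ab},x_s^{cb})$ tend to $\lambda_{ab}$, $\lambda_{bc}-\lambda_{ab}$, $1-\lambda_{bc}$, respectively. In particular, $\lambda_{ab}\le\lambda_{bc}$.
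\end{lemma}
\begin{proof}
An agent at $x_s^{cb}$ minimizes $P(a)-sP(c)$, and an agent at $x_s^{bc}$ minimizes $P(a)-sP(b)$. So the probability of $a$ changes by at most $s$ when agent 2 moves from $x_s^{cb}$ to $x_s^{bc}$. After this move it equals $\lambda_{ab}$ by Lemma~\ref{lem:rigid}, because $x_s^{bc}\in V_b$.

Likewise, the probability of $c$ changes by at most $s$ when agent 1 moves from $x_s^{ab}$ to $x_s^{ba}\in V_b$. After this move it equals $1-\lambda_{bc}$. The remaining probability belongs to $b$.
\end{proof}

We now look for three candidates that lie almost on a geodesic, while the two outer ones still have a tie.

\begin{lemma}\label{lem:geo}
Let $S$ be a geodesic space that is not a tree, and let $\epsilon>0$. There are distinct points $a,b,c$ that have an $ac$-tie and satisfy $\max\{d(a,b),d(b,c)\}\le(\frac12+\epsilon)\,d(a,c)$.
\end{lemma}
\begin{proof}
Choose $\delta\in(0,\frac12)$ with $(\frac12+2\delta)/(1-2\delta)\le\frac12+\epsilon$. Consider the following condition on all points $a\ne c$, $b$ and $x$:
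\begin{equation}\label{eq:H}
\begin{split}
&\max\{d(a,b),d(b,c)\}\le(\tfrac12+\delta)\,d(a,c)\\
&\qquad\Longrightarrow\quad d(x,b)\le\max\{d(x,a),d(x,c)\}-\delta\, d(a,c).
\end{split}
\end{equation}

We first show that \eqref{eq:H} would make $S$ a tree. Take a geodesic $\gamma$ from $y$ to $z$ and a point $o$. Let $w$ be a point of $\gamma$ closest to $o$, and let $r=d(o,w)$. For each $x\in\gamma$, choose a geodesic from $o$ to $x$, and let $\pi(x)$ be its point at distance $r$ from $o$. Then $d(x,\pi(x))=d(o,x)-r$ and $\pi(w)=w$.

Suppose that $a=\pi(x)$ and $c=\pi(x')$ differ, and let $b$ be the midpoint of a geodesic from $a$ to $c$. Both $d(x,a)$ and $d(x,c)$ are at most $d(o,x)-r+2d(x,x')$. Applying \eqref{eq:H} once with $o$ and once with $x$ gives
\[
d(o,x)\le d(o,b)+d(x,b)\le d(o,x)+2d(x,x')-2\delta\, d(a,c).
\]
So the quotient $d(\pi(x),\pi(x'))/d(x,x')$ is at most $1/\delta$.

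Next, let $b'$ be the image under $\pi$ of the midpoint of $x$ and $x'$ on $\gamma$. The points $a,b',c$ are all at distance $r$ from $o$, so \eqref{eq:H} forces $\max\{d(a,b'),d(b',c)\}>(\frac12+\delta)d(a,c)$. Thus passing to a suitable half of the segment multiplies the quotient by more than $1+2\delta$. Repeating this contradicts the bound $1/\delta$. Therefore $\pi$ is constant, equal to $w$, and
\[
d(o,y)=r+d(w,y),\qquad d(o,z)=r+d(w,z).
\]
If $o$ lies on any geodesic from $y$ to $z$, adding these equations gives $r=0$. So geodesics are unique. For arbitrary $o$, the equations say that $w$ lies on $[o,y]$ and $[o,z]$ as well as on $[y,z]$. Hence $S$ is a tree.

It follows that \eqref{eq:H} fails for some points $a_0\ne c_0$, $b$ and $x$. Put $L=d(a_0,c_0)$. Move each of $a_0,c_0$ a distance $\delta L$ towards $x$ along a geodesic, stopping early if $x$ is reached. Call the resulting points $a,c$. Since $\max\{d(x,a_0),d(x,c_0)\}\ge L/2>\delta L$, we have
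\[
d(x,b)>\max\{d(x,a),d(x,c)\}.
\]
Also $d(a,c)\ge(1-2\delta)L$ and $\max\{d(a,b),d(b,c)\}\le(\frac12+2\delta)L$. So $a,b,c$ are distinct and satisfy the required inequality.

Finally, assume by symmetry that $d(x,a)\le d(x,c)$. A geodesic from $x$ to $c$ contains a point $t$ with $d(t,a)=d(t,c)$. It is an $ac$-tie, because $d(t,b)\ge d(x,b)-d(x,t)>d(x,c)-d(x,t)=d(t,c)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $S$ be a geodesic space that is not a tree, let $n\ge2$, and let $\rho<3$. There are three candidates in $S$ for which no randomized SP single-facility mechanism is a $\rho$-approximation under the maximum-cost objective.
\end{theorem}
\begin{proof}
Choose $\epsilon\in(0,\frac12)$ with $(3-2\epsilon)/(1+2\epsilon)>\rho$, and take $M=\{a,b,c\}$ from Lemma~\ref{lem:geo}. Put $L=d(a,c)$ and $r=(1+2\epsilon)L/4<L/2$. The midpoint of a geodesic from $a$ to $b$ is within $r$ of $a$ and $b$, and at least $L-r>r$ from $c$. We use it as the $ab$-tie, and choose the $bc$-tie in the same way. The lemma supplies an $ac$-tie.

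Let $f$ be SP with a finite ratio. Applying Lemma~\ref{lem:limit} to the three cyclic shifts of $(a,b,c)$ gives
\[
\lambda_{ab}\le\lambda_{bc}\le\lambda_{ca}\le\lambda_{ab}.
\]
These numbers are therefore equal, and the probability of $b$ in $f(x_s^{ab},x_s^{cb})$ tends to 0.

The two locations tend to $t^{ab}$ and $t^{cb}$. Both limits are within $r$ of $b$, so $OPT\le r+o(1)$. Moreover, $t^{ab}$ is within $r$ of $a$, and $t^{cb}$ is within $r$ of $c$. So each of $a$ and $c$ has maximum cost at least $L-r-o(1)$. The ratio of $f$ is thus at least $(L-r)/r=(3-2\epsilon)/(1+2\epsilon)>\rho$.
\end{proof}

Theorems~\ref{thm:tree} and~\ref{thm:main} give the following dichotomy.

\begin{corollary}\label{cor}
Let $S$ be geodesic and $n\ge2$. Then $S$ is a tree if and only if, for every $m$, there is $\rho_m<3$ such that every set of $m$ candidates admits a randomized SP single-facility $\rho_m$-approximation under the maximum-cost objective.
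\end{corollary}

This is the precise sense in which only trees allow beating 3: the guarantee may depend on the number of candidates, but not on their positions. The three candidates in Theorem~\ref{thm:main} depend on $\rho$, and we do not claim that a single candidate set forces the ratio 3 there. For GSP mechanisms a single set does suffice, and the space may be a tree.

\begin{theorem}\label{thm:gsp}
Let $S$ be a geodesic space with more than one point, and let $n\ge2$. There are three candidates in $S$ for which no randomized GSP single-facility mechanism has a ratio better than 3 under the maximum-cost objective.
\end{theorem}
\begin{proof}
After scaling, identify a geodesic in $S$ with $[-1,5]$, and use only reports in this interval. Let $(a,b,c)=(0,2,4)$. Then 1 is an $ab$-tie and 3 is a $bc$-tie. Let $f$ be GSP with a finite ratio.

By Lemma~\ref{lem:limit}, the costs of agents 1 and 2 at $(x_s^{ab},x_s^{cb})$ tend to $1+2(1-\lambda_{bc})$ and $1+2\lambda_{ab}$. If everyone reports $b$, both costs tend to 1. Group strategy-proofness therefore implies that $\lambda_{ab}=0$ or $\lambda_{bc}=1$.

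By Lemma~\ref{lem:rigid}, $f(-1,x_s^{ba})=b$ in the first case, and $f(x_s^{bc},5)=b$ in the second. In either case the maximum cost is 3, while $OPT\to1$.
\end{proof}

\section{Two-facility location games}\label{sec:two}

In this section $k=2$, $n\ge3$, the space is a line, and mechanisms are deterministic. The objective is the social cost. Tang \emph{et al.} \cite{tang} prove that selecting the candidates closest to the leftmost and rightmost agents, with ties broken inwards, is GSP and a $(2n-3)$-approximation. We prove the matching lower bound.

Fix $\rho$ with $1\le\rho<2n-3$. To avoid boundary effects, we first pass from finite grids to the integers.

\begin{lemma}\label{lem:compact}
Suppose that, for every positive integer $T$, the candidate set $\{-T,\dots,T\}$ admits an SP $\rho$-approximation $f_T$. Then the candidate set $\mathbb Z$ admits an SP $\rho$-approximation on rational locations and reports.
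\end{lemma}
\begin{proof}
There are countably many rational profiles. By a diagonal argument, we can pass to a subsequence on which, for every such profile, each facility of $f_T$ is eventually constant or tends to infinity in absolute value. For a fixed profile, the optimum over $\{-T,\dots,T\}$ eventually equals the optimum over $\mathbb Z$. So at most one facility diverges.

Define $f$ by the eventual locations, replacing a divergent facility by a copy of the other one. For every fixed point $x$ and rational profile $\mathbf x$, we eventually have $d(x,f_T(\mathbf x))=d(x,f(\mathbf x))$. Thus all incentive and approximation inequalities pass to $f$.
\end{proof}

Let $f$ be such a mechanism for $\mathbb Z$. We will derive a contradiction. Choose a rational $\epsilon>0$ so small that
\begin{equation}\label{eq:eps}
\rho n\epsilon<\tfrac12\qquad\text{and}\qquad n-\tfrac32-\epsilon>\rho\left(\tfrac12+2\epsilon\right).
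\end{equation}
A point $x$ is \emph{regular} if $x\in\mathbb Z+\{-\epsilon,0,\epsilon\}$, and $[x]$ denotes the integer closest to it. An integer is \emph{open} if it receives a facility. With the other reports fixed, a block \emph{can open} $p$ if some joint report of the block makes $p$ open. For an ordered partition $(A,B,C)$ of $N$, we write $f(x,y,z)$ for the set of open locations when $A,B,C$ are at $x,y,z$. We use four facts and their mirror images.

\begin{itemize}
\item[(F1)] If a block at $x$ can open $p$, its cost is at most $|x-p|$, by Lemma~\ref{lem:block}. If also $|x-p|<\frac12$, then $p$ is open.
\item[(F2)] If all locations are regular and round to at most two integers, these integers are open. Indeed, every cost is at most $\rho n\epsilon<\frac12$.
\item[(F3)] If all agents outside one block lie in an interval of length $\ell$, every cost is at most $\rho\cdot OPT\le\rho n(\ell+1)$. So, when that block is far from the interval, one facility is near the block and the other is near the interval. The distance required depends only on $\ell$, $n$ and $\rho$.
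\item[(F4)] If $A,B,C$ are nonempty, $p$ is an integer, $z$ is regular and $z-p$ is large enough, then $f(p,p+1,z)$ contains exactly one of $p$ and $p+1$. Indeed, each of $A,B$ can join the other, so both have cost at most 1 by (F1) and (F2). By (F3), only one facility is near them.
\end{itemize}

Let $A$ and $C$ be nonempty. We say that $(A,B,C)$ \emph{leans left} if there is $K$ such that
\[
p\in f(p,p+1,z)\quad\text{for all integers $p$ and regular }z\ge p+K.
\]
It \emph{leans right} if there is $K$ such that $p\in f(x,p-1,p)$ for all integers $p$ and regular $x\le p-K$. If $B$ is empty, both hold by (F2). Reflecting the line exchanges the two notions, so each lemma below has a mirror image.

\begin{lemma}\label{lem:major}
Suppose that $|C|=1$, and that one of $A,B$ has $n-2$ agents while the other has one. If $p$ is an integer, $z$ is regular and $z-p$ is large enough, then $f(p,p+1,z)$ contains the location of the block of $n-2$ agents.
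\end{lemma}
\begin{proof}
Otherwise the location of the single agent is open, by (F4). Move him a distance $\frac12-\epsilon$ towards the block. His old location stays open by (F1), and the other facility is near $z$ by (F3). The social cost is now at least $(n-2)+\frac12-\epsilon$. Opening $[z]$ and the location of the block costs at most $\frac12+2\epsilon$. This contradicts \eqref{eq:eps}.
\end{proof}

\begin{lemma}\label{lem:global}
If $(A,B,C)$ leans left, there are integers $K,D\ge0$ such that, for all regular $x\le y\le z$:
\begin{itemize}
\item[(a)] $[x]\in f(x,y,z)$ whenever $z\ge y+K$;
\item[(b)] $f(x,y,z)$ contains a point within $D$ of $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $y$ and $z\ge y+K$, with $K$ large. By (F2), $A$ can open $[y]$. We claim that it can open every smaller integer, which gives (a) by (F1).

If not, there is an integer $p<[y]$ such that $A$ can open $p+1$ but not $p$. When $A$ is at $p+\epsilon$, its cost is at most $1-\epsilon$, so $p+1\in f(p+\epsilon,y,z)$. Applying (F1) to $B$ gives $p+1\in f(p+\epsilon,p+1,z)$; if $B$ is empty, the profile has not changed. On the other hand, $p\in f(p,p+1,z)$ because the partition leans left. Applying (F1) to $A$ gives $p\in f(p+\epsilon,p+1,z)$. Both facilities are then far from $z$, contrary to (F3).

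Part (b) follows from (a) if $z\ge y+K$, and from (F3) with $\ell=K$ otherwise.
\end{proof}

The next lemma concerns two blocks that must share one facility. It is a form of the familiar median property of single-facility mechanisms; compare \cite{moulin,dokow} and \cite[Lemma 3.1]{kv}.

\begin{lemma}\label{lem:median}
Let $g(x,y)$ be the set of open locations when two disjoint nonempty blocks $A,Q$ are at $x,y$ and all other reports are fixed. Let $\alpha<\beta$ be integers. Suppose that, for all regular $x,y$ with $\alpha\le x\le y\le\beta$,
\[
\text{\rm(i)}\quad [x]\in g(x,x),\qquad\qquad \text{\rm(ii)}\quad \max g(x,y)\ge\beta+3.
\]
If $\beta-1\notin g(\beta-1,\beta)$, then $\min g(\alpha,\beta)=\beta$.
\end{lemma}
\begin{proof}
Put $h=\min g$. By (ii), a block with cost less than 3 is served by $h$, and no other location below $\beta+3$ is open. By (i), either block can open the integer closest to the other block by joining it. In particular, $h(p,p+1)\in\{p,p+1\}$ for integers $\alpha\le p<\beta$.

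We first show that $h(p,p+1)=p+1$ for all these $p$. This holds for $p=\beta-1$ by assumption. If it fails somewhere, translate the largest such $p$ to 0, so that $h(0,1)=0$ and $h(1,2)=2$. By (F1), $Q$ cannot open 1 when $A$ is at 0, and $A$ cannot open 1 when $Q$ is at 2. Consider three profiles.
\begin{itemize}
\item At $(0,1+\epsilon)$, block $A$ has cost at most 1, so $h\le1$. Since $h\ne1$, block $Q$ has cost at least $1+\epsilon$. Hence $Q$ cannot open 2 when $A$ is at 0.
\item At $(0,2)$, both blocks have cost at most 2, so $0\le h\le2$. The values 1 and 2 are excluded, so $h=0$.
\item At $(1-\epsilon,2)$, block $A$ can therefore open 0 but not 1, so $h=0$. Block $Q$ has cost 2, but it can open 1 by joining $A$. This is a contradiction.
\end{itemize}

We next show that, when $A$ is at $\alpha$, block $Q$ can open every integer in $[\alpha,\beta]$. It can open $\alpha$ by (i). Suppose that it can open $p\in[\alpha,\beta)$ but not $p+1$, and put $y=p+1-\epsilon$. Then $p\in g(\alpha,y)$, and applying (F1) to $A$ gives $p\in g(p,y)$. Since $h(p,p+1)=p+1$, applying (F1) to $Q$ gives $p+1\in g(p,y)$. This contradicts (ii).

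Thus $\beta\in g(\alpha,\beta)$ by (F1), and it is the left facility by (ii).
\end{proof}

The key step moves agents from the left block into the middle block.

\begin{lemma}\label{lem:split}
Let $(A,Q,B,C)$ be a partition of $N$ with $A,Q,C$ nonempty. If $(A\cup Q,B,C)$ leans left and $(A,Q,B\cup C)$ leans right, then $(A,Q\cup B,C)$ leans left.
\end{lemma}
\begin{proof}
Let $K$ be given by Lemma~\ref{lem:global}(a) for $(A\cup Q,B,C)$. Let $D$ be given by the mirror image of Lemma~\ref{lem:global}(b) for $(A,Q,B\cup C)$. Take any integer $\beta$. Put $B$ at $b=\beta+D+3$, and put $C$ at a regular point $z\ge b+K$. We take $z-\beta$ large in terms of $K,D,n,\rho$ only. Let $g(x,y)$ be the outcome when $A,Q$ are at $x,y$.

Conditions (i) and (ii) of Lemma~\ref{lem:median} hold for every integer $\alpha<\beta$. Condition (i) follows from the choice of $K$. For (ii), block $C$ can report $b$ and thereby open a location within $D$ of $b$. Its cost is therefore at most $z-b+D$, so some facility is at or to the right of $b-D=\beta+3$.

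By (F3), the cost of $A$ under $g(\alpha,\beta)$ is at most $\rho n(z-\beta+1)$, whatever $\alpha$ is. So $\min g(\alpha,\beta)\ne\beta$ when $\alpha$ is sufficiently far to the left. Lemma~\ref{lem:median} now gives $\beta-1\in g(\beta-1,\beta)$. If $B$ is empty, we are done.

Otherwise, note that the other facility in $g(\beta-1,\beta)$ is near $z$ by (F3). So $B$ has cost $b-\beta+1$, and by (F1) it cannot open $\beta$. In particular, $\beta$ is not open when $A$ is at $\beta-1$, $Q\cup B$ is at $\beta$, and $C$ is at $z$. By (F4), $\beta-1$ is open in this profile, as required.
\end{proof}

\begin{theorem}\label{thm:two}
Let $n\ge3$ and $\rho<2n-3$. There is a finite set of equally spaced candidates on a line for which no deterministic SP two-facility mechanism is a $\rho$-approximation under the social-cost objective.
\end{theorem}
\begin{proof}
We may assume $\rho\ge1$. If the theorem fails, Lemma~\ref{lem:compact} provides the mechanism $f$ studied above. Lemma~\ref{lem:split} with $B=\emptyset$ shows that a partition into three nonempty blocks leans left if it leans right. Its mirror image gives the converse.

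Let $2\le j\le n-1$. The partition $(N\setminus\{j,n\},\{j\},\{n\})$ leans left by Lemma~\ref{lem:major}, so it also leans right. It follows that
\[
R_j=(\{1,\dots,j-1\},\ \{j\},\ \{j+1,\dots,n\})
\]
leans right. For $j=n-1$ the two partitions are the same. For $j<n-1$, consider the profile $(x,p-1,p)$ of $R_j$, with $x$ regular and far to the left. The agents $j+1,\dots,n-1$ are at $p$ and can open $p$ by reporting $x$. So $p$ is open by (F1).

For $1\le j\le n-1$, let
\[
L_j=(\{1,\dots,j\},\ \{j+1,\dots,n-1\},\ \{n\}).
\]
The partition $L_{n-1}$ leans left, since its middle block is empty. If $j\ge2$ and $L_j$ leans left, then Lemma~\ref{lem:split}, applied to $L_j$ and $R_j$ with $Q=\{j\}$, shows that $L_{j-1}$ leans left. Hence $L_1$ leans left.

Now put agent 1 at 0, agents $2,\dots,n-1$ at 1, and agent $n$ at a large integer. Location 0 is open because $L_1$ leans left, and location 1 is open by Lemma~\ref{lem:major}. This contradicts (F4).
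\end{proof}

\section{Conclusion}

Two guarantees of Tang \emph{et al.} \cite{tang} turn out to be optimal in a stronger sense than was known. In the worst case over candidate sets, their single-facility ratio 3 cannot be improved by a randomized SP mechanism in any geodesic space other than a tree. It cannot be improved by a randomized GSP mechanism even on a line. Their two-facility ratio $2n-3$ is exactly optimal among deterministic SP mechanisms.

Our bound $3-2/m$ is tight over all trees when $n\ge m$, but we do not determine the best randomized SP ratio on a particular tree such as the line. Randomized two-facility mechanisms are also not treated here. Finally, the compactness argument in Lemma~\ref{lem:compact} gives no explicit size for the grid, and it would be interesting to know how many candidates are needed to force the ratio $2n-3$.

\end{document}
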